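# Bounding the Downstream Cost of Exploration in Search Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine that explores loses money twice. It sometimes displays the wrong advertisement, and it thereby spends the wrong budget, which alters its later decisions. Guarantees stated as a fraction of the offline optimum do not measure the second loss. We ask whether a policy that learns click-through rates earns, on every query sequence, nearly what the same rule would earn if it knew them.

We answer this question for the budget-throttling rule of Mehta, Saberi, Vazirani and Vazirani (MSVV). The answer is governed by the exponent $\gamma=(1+1/e)/4\approx0.342$. When revenue per advertiser is large, relative errors of size $\varepsilon$ in the click-through rates change the revenue by an $O(\varepsilon^\gamma)$ fraction. With $n$ queries per advertisement, the learning heuristic BMIX-T of Pandey and Olston comes within $\tilde O(n^{-\gamma/2})$ per query of the known-rate rule. Both exponents are sharp, because throttling can amplify small mistakes by a polynomial factor.

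## 1 Introduction

A search engine has to estimate the appeal of its advertisements while serving them. Without budgets, the cost of doing so is easy to account for, since each wrong display loses a little and is then forgotten. With budgets, a wrong display leaves a trace in the advertisers' accounts. The trace can change the winner of a later query, which leaves a new trace. This paper determines how much such traces can cost.

### 1.1 The Tracking Problem

We use the model of Pandey and Olston [7]. There are $m$ advertisers with budgets $B_i$, and $K\ge m$ ads. Each ad targets one query phrase. A phrase has at most $d$ ads, and at most one from each advertiser. An ad has a known bid $b\le1$, an unknown click-through rate (CTR) $c$, and *value* $v=cb$.

A sequence of $N\ge K$ queries is fixed in advance and revealed online. We write $n=N/K$. For each query a policy displays up to $C$ ads, which are clicked independently. A click pays the bid or the remaining budget, whichever is smaller.

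An advertiser's *load* $f\in[0,1]$ is the fraction of its budget spent. Put
$$\psi(f)=1-e^{f-1}.$$
The *true priority* of an ad is $p=v\,\psi(f)$. Two policies that know the CTRs serve as benchmarks. Among advertisers with budget left, GREEDY displays the $C$ ads of highest value, and MSVV [5] displays the $C$ ads of highest true priority. The learning counterpart of MSVV was proposed as a heuristic in [7].

**Policy BMIX-T:** *At the $s$-th query for a phrase, among advertisers with budget left, display the $C$ ads with the highest index*
$$\Big(\hat c+\sqrt{2\ln s/k}\Big)\,b\,\psi(f).$$
*Here $k$ is the ad's number of earlier displays and $\hat c$ is its observed click rate. The index is infinite if $k=0$.*

We write $greedy$, $msvv$ and $bmixt$ for expected revenues. The *tracking problem* is to match a benchmark on every query sequence. This asks for more than matching its competitive ratio. Where MSVV is nearly optimal, a $(1-1/e)$-competitive learner may still lose over a third of the revenue.

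### 1.2 Immediate and Downstream Losses

Table 1 lists our results. Throughout, $\gamma=(1+1/e)/4$.

| Benchmark | Guarantee | Limit |
|---|---|---|
| GREEDY | Loss at most $m$ plus the number of mistakes | Every learner can lose $\Omega(N)$ |
| MSVV, CTR errors $\varepsilon$ | Relative change $O(\varepsilon^\gamma)$ at large revenue | Exponent is sharp |
| MSVV, learned CTRs | BMIX-T loses $\tilde O(Nn^{-\gamma/2})$ | Exponent is sharp for BMIX-T; every learner can lose $\Omega(N^{2/3})$ |

*Table 1: Tracking losses, shown for $C=1$.*

Section 3 treats unthrottled policies. Section 4 gives our main bound, which converts immediate losses into total losses for any policy. Section 5 shows that the bound is sharp. The lemmas are proved in the appendices.

## 2 Related Work

Reference [7] guarantees half of the offline optimum, less a learning term, and studies BMIX-T only by simulation. Cheung, Ma, Simchi-Levi and Wang [2] combine throttling with learning. For large budgets they obtain $1-1/e$ of the optimum, less the regret of an auxiliary bandit problem. Our local regret is their auxiliary regret. We use it to compare with MSVV itself, so every guarantee for MSVV transfers, up to our additive term. One example is the ratio $0.76$ for one slot, small bids and randomly ordered queries [6].

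The closest work is by Slivkins [8], who proves $O(\sqrt{KN\log N})$ regret against GREEDY for one phrase and one slot. We show that no such bound holds with several phrases, against either benchmark.

Our potential function is inspired by the contraction of order-preserving conservative maps [3] and by Kuznetsov's smoothing argument for conservation laws [4]. Our lower bound borrows the design of a countercurrent heat exchanger. Lemma 3 is the standard analysis of confidence bounds [1].

## 3 Tracking without Throttling

In this section, assume that the ads for a phrase have distinct values, and consider a policy that displays only ads with budget left. It makes one *mistake* for each of its $C$ most valuable available ads that it omits.

**Theorem 1** *A policy with expected revenue $rev$ and $\mathcal M$ expected mistakes satisfies $rev\ge greedy-\mathcal M-m$.*

**Proof:** As in [7], run both policies on the same click outcomes. Let $s_i$ and $s_i'$ be the spending of advertiser $i$ under GREEDY and under the policy, and let $Z=\sum_i(s_i-s_i')^+$.

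At a query, let $I$ contain the ads available to both but displayed only by GREEDY. Let $J$ contain the ads displayed by the policy but unavailable to GREEDY. Only ads in $I$ can raise $Z$. A click on an ad in $J$ lowers $Z$ by its bid, with at most one exception per advertiser. Hence, at the end,
$$\mathbb E Z\le m+\mathbb E\sum_{\text{queries}}\Big(\sum_Iv-\sum_Jv\Big).$$

Suppose the policy makes no mistake at a query and $I\ne\emptyset$. Then it displays $C$ ads that are better than every ad in $I$. GREEDY omits at least $|I|$ of them, so these lie in $J$, and the bracket is nonpositive. Each mistake adds at most one ad to $I$ or removes at most one from $J$, and so raises the bracket by at most 1. Finally, $greedy-rev\le\mathbb EZ$. ■

Thus mistakes do not compound without throttling. However, their number can be linear in $N$ when values are nearly tied, and Theorem 5 shows that the resulting loss is unavoidable.

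## 4 Tracking with Throttling

### 4.1 Local Regret

At query $t$, compute the true priorities from a policy's own loads. Let $r_t$ be the sum of the $C$ largest of them, minus the sum over the displayed ads. The policy's *local regret* is $R=\mathbb E\sum_tr_t$. It counts immediate losses only, and it is zero for MSVV. We pad with dummy ads of value zero, so that the displayed set $X_t$ always has size $C$.

### 4.2 Performance Bound

Run any two policies independently on the same queries, and mark the second with primes. Put
$$V=rev+rev'+m,\qquad Q=R+R'+m.$$
We will show that the two revenues differ by $O(V^{1-\gamma}Q^\gamma)$. All implied constants in this section are absolute.

The proof uses a potential that measures the distance between the two load vectors. Let $\alpha=1/e$, $a\in\{0,\alpha\}$, $\eta\in(0,1)$ and $L=\eta^{a-1}$. With $\sigma(w)=w/(1+2w)$, define
$$S(w)=\begin{cases}(w/\eta)\,\sigma(\eta)^a&0\le w\le\eta,\\ \sigma(w)^a&\eta\le w\le1,\end{cases}\qquad
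F(x,y)=\begin{cases}y\,S(1-x/y)&0\le x<y,\\0&0\le y\le x.\end{cases}$$
The function $S$ is nondecreasing and $L$-Lipschitz, and $w/3\le S(w)\le1$. So $F$ is nonincreasing in $x$, nondecreasing in $y$, and $2L$-Lipschitz in each argument. It is also homogeneous of degree one. Set
$$H(f,f')=\int_0^fF\big(\psi(u),\psi(f')\big)\,du.$$

**Lemma 1** *On $[0,1]^2$, the gradient of $H$ is $O(1)$ and $O(L)$-Lipschitz, and $H\ge((f-f')^+)^2/(6e)$. With $x=\psi(f)$ and $y=\psi(f')$,*
$$\partial_1H=F(x,y),\qquad-\partial_2H\ge F(x,y)+(\alpha-a)(y-x)^+-2e\,\eta^{1+a}y.$$
*The gradient vanishes when $f\le f'$.*

**Lemma 2** *Let $f_i,f_i'$ be the final loads, and let $p_k,p_k'$ be the true priorities in the two runs at query $t$. Then*
$$\mathbb E\sum_iB_iH(f_i,f_i')+(\alpha-a)\,\mathbb E\sum_t\sum_{k\in X_t'}(p_k'-p_k)^+=O\big(\eta^{a-1}Q+\eta^{1+a}V\big).$$

Applying Lemma 2 with both values of $a$ gives the main result.

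**Theorem 2** *For any two policies and any query sequence, $|rev-rev'|=O(V^{1-\gamma}Q^\gamma)$.*

**Proof:** The claim is trivial if $Q\ge V$. Otherwise take $\eta=\sqrt{Q/V}$, so that the bound in Lemma 2 is $O(\eta^{1+a}V)$. Taking $a=\alpha$, with the policies in both orders, gives
$$\mathbb E\sum_iB_i(f_i-f_i')^2=O(\eta^{1+\alpha}V).\tag{1}$$

Let $\Psi(f)=\int_0^f\psi$ and $U=\mathbb E\sum_iB_i\Psi(f_i)$. A payment $\Delta$ raises $B_i\Psi(f_i)$ by $\psi(f_i)\Delta+O(\Delta^2/B_i)$. For each advertiser, $\sum\Delta^2/B_i\le1$, and at most one payment is truncated while $\psi>0$. Hence
$$U=\mathbb E\sum_t\sum_{i\in X_t}p_i+O(m),$$
and likewise for $U'$. At each query,
$$\sum_{X_t'}p_k'\le\sum_{X_t}p_i+r_t+\sum_{X_t'}(p_k'-p_k)^+.$$
Lemma 2 with $a=0$ now gives $U'-U=O(\eta V)$ as an upper bound. By symmetry, $|U-U'|=O(\eta V)$.

Since $0\le\psi(0)-\psi(u)\le u$,
$$\big|\psi(0)(f-f')-(\Psi(f)-\Psi(f'))\big|\le\max(f,f')\,|f-f'|.$$
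Multiply by $B_i$, sum over advertisers and take expectations. We have $\mathbb E\sum_iB_i\max(f_i,f_i')^2\le V$, so Cauchy–Schwarz and (1) give
$$\psi(0)\,|rev-rev'|=O(\eta V)+O(\eta^{(1+\alpha)/2}V)=O\big(V(Q/V)^\gamma\big).\qquad■$$

Unlimited budgets are covered by letting $B_i\to\infty$ with the decisions held fixed. Also, the proof uses only that a display generates a charge in $[0,1]$ with mean $v$. Either run may therefore be charged exactly $v$ per display, as in [5, 6].

### 4.3 Estimated and Learned CTRs

**Corollary 1** *If MSVV is run with estimates that always lie in $[(1-\varepsilon)c,(1+\varepsilon)c]$, where $\varepsilon\le1/2$, its expected revenue changes by $O(V(\varepsilon+m/V)^\gamma)$.*

**Proof:** At each query $r_t\le4\varepsilon\sum_{X_t}p_i$, so $R\le4\varepsilon(rev+m)\le4\varepsilon V$. ■

**Lemma 3** *BMIX-T has local regret $O\big(\sqrt{CKN\ln(1+dn)}\big)$.*

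**Theorem 3** *For all CTRs, bids, budgets and query sequences,*
$$|bmixt-msvv|=O\bigg(CN\Big(\frac{\ln(1+dn)}{Cn}\Big)^{\gamma/2}\bigg).$$

**Proof:** Combine Theorem 2 and Lemma 3, using $m\le K\le N$ and $V\le3CN$. ■

## 5 Worst-Case Instances

We now show that $\gamma$ is the true exponent. Throughout this section $C=1$, and every phrase has at most two ads.

### 5.1 Setup

In Sections 5.1 and 5.2 all CTRs equal 1. An advertiser of *size* $\beta$ has budget $\beta B$, and $B$ tends to infinity after all other parameters are fixed. A *block* of *volume* $T$ is a new phrase with one or two positive bids, queried $\lfloor TB\rfloor$ times in a row.

The *fluid outcome* of a block divides $T$ into shares $x_i\ge0$ and produces the loads
$$\bar f_i=\min(1,\,f_i+b_ix_i/\beta_i),$$
where $x_i>0$ is allowed only if $i$ maximizes $b_i\psi(\bar f_i)$. The *learner* is either BMIX-T, or MSVV run with estimates that are exact on all blocks.

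**Lemma 4** *The fluid loads are unique, and are nondecreasing in the initial loads. If the initial loads converge as $B\to\infty$, then the loads of MSVV and of the learner after any fixed list of blocks converge to the respective fluid loads.*

Loads below are these limits.

### 5.2 Amplifying Small Mistakes

The construction has three parts. First, errors of size $\varepsilon$ accumulate along a path into load differences of order $\sqrt\varepsilon$.

**Lemma 5** *Fix $\mu\in(0,1/10)$. For every large $\ell$ there is $\varepsilon\in[\ell^{-2},2\ell^{-2}]$ and a query sequence on $\ell$ advertisers of size 1, with $\Theta(\ell B)$ queries and $\Theta(\varepsilon^2\ell B)$ ads, that has the following effect. All loads of BMIX-T end at $\mu$, and $\lfloor\ell/4\rfloor$ loads of MSVV end at or above $\mu+\mu/(16\ell)$. The same holds with BMIX-T replaced by MSVV with suitable estimates of relative error at most $2\varepsilon$.*

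Second, a load difference can be enlarged by passing it to fresh, smaller advertisers. This requires no further mistakes.

**Lemma 6** *Fix $\nu>1+1/e$. There are $\mu,\delta_0\in(0,1/10)$, $\lambda>1$, $q\in[\lambda^{-\nu},1)$, an integer $M$, and a list of blocks on $M$ old advertisers of size 1 and $M$ new advertisers of size $q$ and load 0, such that:*

- *if all old loads start at $\mu$, then all new loads end at $\mu$;*
- *if all old loads start at or above $\mu+\delta$, where $0<\delta\le\delta_0$, then all new loads end at or above $\mu+\lambda\delta$.*

Third, once repetition has made the difference constant, it can be turned into money.

**Lemma 7** *With these constants, suppose $M$ advertisers of size 1 have load $\mu$ under the learner and at least $\mu+\delta$ under MSVV, where $\delta\le\delta_0$. One can add advertisers of total size $O(1)$ and blocks of total volume $O(1)$ so that one added advertiser, the collector, pays $\Omega(\delta^{\nu/2}B)$ more under MSVV.*

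**Theorem 4** *Fix $\gamma'>\gamma$. There are instances with $d=2$, arbitrarily large $n$ and arbitrarily large budgets on which*
$$msvv-bmixt=\Omega(Nn^{-\gamma'/2}).$$
*For arbitrarily small $\varepsilon$, there are also instances with $m/V$ arbitrarily small on which relative CTR errors of size $\varepsilon$ cost MSVV $\Omega(N\varepsilon^{\gamma'})$. The implied constants depend only on $\gamma'$.*

**Proof:** Take $\nu=4\gamma'$ in Lemma 6, and apply Lemma 5 with the resulting $\mu$. From the $\lfloor\ell/4\rfloor$ distinguished advertisers form $\Theta(\ell)$ disjoint groups of $M$. Apply Lemma 7 to each group with $\delta=\mu/(16\ell)$. Then use single-ad blocks of bid 1 to exhaust every advertiser other than the collectors in both runs.

Only the collectors contribute to the revenue difference, which is
$$\Omega(\ell B\cdot\ell^{-\nu/2})=\Omega(\ell B\,\varepsilon^{\gamma'}).$$
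There are $N=\Theta(\ell B)$ queries. The numbers of advertisers and blocks do not depend on $B$. So for large $B$ we have $n=\Theta(\varepsilon^{-2})$, and $m/V\to0$. ■

### 5.3 Limits for Arbitrary Policies

**Theorem 5** *For every policy that knows neither the CTRs nor the future queries, there are instances with four ads and arbitrarily large $N$ on which it earns $\Omega(N)$ less than GREEDY. There are also such instances on which it earns $\Omega(N^{2/3})$ less than MSVV.*

**Proof:** Take two advertisers with integer budgets $B$ and unit bids. Each has a private phrase with CTR 1. On a shared phrase their CTRs are $1/2+\varepsilon$ and $1/2$, in random order. Query the shared phrase $h\le B$ times, and then the worse advertiser's private phrase $B$ times. Revenue is at most $B$ plus the better advertiser's clicks, with equality for both benchmarks.

Suppose $16h\varepsilon^2\le1$. The KL divergence between the two orders over the first $h$ queries is at most $8h\varepsilon^2\le1/2$. By Pinsker's inequality, each of these queries goes to the better advertiser with probability at most $3/4$. So for one of the orders, the policy loses at least $h/8$ against a benchmark that always chooses the better advertiser.

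GREEDY does so with $h=B$ and $\varepsilon=1/(4\sqrt B)$. For MSVV take $\varepsilon=B^{-1/3}$ and $h=\lfloor B^{2/3}/16\rfloor$. Loads stay below $\varepsilon$ during the shared queries. Since $|(\ln\psi)'|\le1$ on $[0,0.3]$ and $(1+2\varepsilon)e^{-\varepsilon}>1$, MSVV always chooses the better advertiser when $B$ is large. ■

## 6 Summary and Future Work

We compared learning policies with their known-CTR counterparts on each query sequence. GREEDY does not amplify mistakes, but no learner can track it uniformly over instances. MSVV can be tracked, and BMIX-T tracks it. However, MSVV amplifies mistakes, with sharp exponent $(1+1/e)/4$.

Two questions remain open. Theorem 4 concerns markets in which the number of ads grows with the traffic, and BMIX-T may do better when that number is fixed. We also do not know whether a different learner attains the rate $N^{2/3}$ of Theorem 5.

## A Performance Bound for Throttled Policies

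**Proof of Lemma 1:** The formula for $\partial_1H$ is immediate. The lower bound on $H$ follows from $F(x,y)\ge(y-x)^+/3$ and $|\psi'|\ge1/e$. When $x\ge y$ we have $H=0$.

Suppose $x<y$. Put
$$z=1-x/y,\qquad g_w=1-y+yw\in[\alpha,1],\qquad\tau(w)=w/g_w.$$
Then $\tau'=g_0/g_w^2\le e$. Since $\psi'=\psi-1$, the substitution $\psi(u)=y(1-w)$ gives
$$H=\int_0^z\frac{y^2S(w)}{g_w}\,dw.$$
At fixed $x$ we have
$$-\partial_2=g_0\,\partial_y,\qquad\partial_yz=\frac{1-z}{y},\qquad\partial_y\frac{y^2}{g_w}=\frac{y(1+g_w)}{g_w^2}.$$
Using $g_0(1-z)=g_z-z$, we obtain
$$-\partial_2H=F(x,y)+y\Lambda,\qquad\Lambda=\int_0^z(1+g_w)S(w)\tau'(w)\,dw-\tau(z)S(z).\tag{2}$$

As a function of $(y,z)\in[0,1-\alpha]\times[0,1]$, $\Lambda$ is bounded, is $O(L)$-Lipschitz, and vanishes at $z=0$. Moreover $y|\partial_xz|\le1$ and $y|\partial_yz|\le1$. Hence $y\Lambda$, extended by zero to $x\ge y$, is bounded and $O(L)$-Lipschitz in $(x,y)$. This proves the regularity claims and the vanishing of the gradient.

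It remains to bound $\Lambda$. By concavity $S\le\sigma^a$. The two functions differ only on $[0,\eta]$, and there by at most $\eta^a$. Therefore
$$\Lambda\ge(1+\alpha)\int_0^z\sigma^a\tau'\,dw-\tau(z)\sigma(z)^a-2e\,\eta^{1+a}.$$
The ratio $\sigma/\tau=g_w/(1+2w)$ is nonincreasing, because $y\le1-\alpha\le2\alpha\le2g_0$. So
$$\int_0^z\sigma^a\tau'\,dw\ge\Big(\frac{\sigma(z)}{\tau(z)}\Big)^a\int_0^z\tau^a\tau'\,dw=\frac{\tau(z)\sigma(z)^a}{1+a}.$$
For $a=\alpha$ this gives $\Lambda\ge-2e\,\eta^{1+a}$. For $a=0$ it gives $\Lambda\ge\alpha z-2e\,\eta$, since $\tau(z)\ge z$. Substitute into (2) and use $yz=y-x$. ■

**Proof of Lemma 2:** The potential $\sum_iB_iH(f_i,f_i')$ starts at zero. A query with payments $\Delta_i,\Delta_i'$ raises it by at most
$$\sum_i\big(\partial_1H\cdot\Delta_i+\partial_2H\cdot\Delta_i'\big)+O(L)\sum_i\frac{\Delta_i^2+\Delta_i'^2}{B_i}.$$
Over all queries the quadratic terms total $O(Lm)$.

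In the linear terms, replace the payment for each click by the full bid. In the first run this can only increase the sum, as $\partial_1H\ge0$. In the second run it changes the sum by $O(1)$ per advertiser, because $\partial_2H=0$ once $f_i'=1$.

Condition on the past and on both displayed sets. By Lemma 1 and the homogeneity of $F$, the expected linear term is at most
$$\sum_{i\in X_t}F(p_i,p_i')-\sum_{k\in X_t'}F(p_k,p_k')-(\alpha-a)\sum_{k\in X_t'}(p_k'-p_k)^++2e\,\eta^{1+a}\sum_{k\in X_t'}p_k'.$$
Ads displayed in both runs cancel from the first two sums. Match $X_t\setminus X_t'$ with $X_t'\setminus X_t$ arbitrarily. For a matched pair $(i,k)$,
$$F(p_i,p_i')-F(p_k,p_k')\le2L\big[(p_k-p_i)^++(p_i'-p_k')^+\big].$$
The first policy could have made all the swaps with $p_k>p_i$, so $\sum(p_k-p_i)^+\le r_t$. Likewise $\sum(p_i'-p_k')^+\le r_t'$. Sum over $t$ and use $\mathbb E\sum_t\sum_{X_t'}p_k'\le rev'+m\le V$. ■

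## B Local Regret of BMIX-T

**Proof of Lemma 3:** At the $s$-th query for a phrase, call an ad with $k\ge1$ earlier displays *misestimated* if $|\hat c-c|$ exceeds its radius $\sqrt{2\ln s/k}$. By Hoeffding's inequality and a union bound over $k$, this has probability at most $2s^{-3}$.

Pair each omitted ad among the true top $C$ with a displayed ad outside that set. Pairs that involve a misestimated ad or a first display contribute $O(K)$ in total expectation. In any other pair, either the omitted ad has priority zero, or a comparison of indices bounds the loss by twice the radius of the displayed ad.

If phrase $j$ has $K_j$ ads and $N_j$ queries, these radii sum to $O\big(\sqrt{CK_jN_j\ln(1+N_j)}\big)$. By Jensen's inequality,
$$\sum_jK_j\ln(1+N_j)\le K\ln(1+dn).$$
Cauchy–Schwarz over $j$ gives the stated bound, which absorbs the $O(K)$ term. ■

## C Construction of the Worst-Case Instances

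**Proof of Lemma 4:** Single-ad blocks are immediate. Consider two fluid outcomes of a two-ad block, with the starred one starting from weakly higher loads. Suppose $\bar f_1>\bar f_1^*$. Then $x_1>x_1^*$, so $x_2^*>x_2$ and $\bar f_2^*\ge\bar f_2$. Since $x_1$ and $x_2^*$ are positive,
$$b_1\psi(\bar f_1)\ge b_2\psi(\bar f_2)\ge b_2\psi(\bar f_2^*)\ge b_1\psi(\bar f_1^*)>b_1\psi(\bar f_1).$$
This contradiction proves monotonicity and uniqueness.

For convergence, pass to a subsequence on which the shares converge. Take an ad with a positive limiting share. At its last display its exploration bonus is $o(1)$, and its index is at least its rival's final true priority. So the limit is a fluid outcome. Unserved queries occur only when both loads are 1, and can be assigned arbitrarily. Uniqueness and induction over the blocks complete the proof. ■

**Proof of Lemma 5:** Let $h=\lfloor\ell^4/5\rfloor$. Choose $\varepsilon\in[\ell^{-2},2\ell^{-2}]$ to avoid the finitely many equalities
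$$1+\sqrt{2\ln s/k}=(1-\varepsilon)\big(1+\sqrt{2\ln s/k'}\big),\qquad 1\le s,k,k'\le h.$$

For $1\le i<\ell$, a *short phrase on edge $i$* is a new phrase, queried $h$ times in a row, on which advertiser $i$ bids 1 and advertiser $i+1$ bids $1-\varepsilon$. There are $\lfloor\mu B/(h\ell^2)\rfloor$ rounds. Each round contains $i(\ell-i)$ short phrases on every edge $i$, and these cost any advertiser at most $h\ell^2/2$.

Each advertiser also has one private phrase with bid 1. Round $j$ ends with just enough private queries to bring each advertiser's spending under the learner into $[jh\ell^2,jh\ell^2+1)$. The counts of queries and ads are as claimed, and the learner's loads tend to $\mu$.

*The learner.* Its loads always agree up to $o(1)$. By the choice of $\varepsilon$, for large $B$ BMIX-T displays the lower bid the same number $\theta h$ of times on every short phrase. In particular, the private queries can be fixed in advance.

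We claim $\theta\ge1/8$. Otherwise, consider the last display of the higher bid, at query $s$ of the phrase. That ad has been displayed at least $h/2$ times and its rival at most $h/8$ times. With $u=\sqrt{2\ln s/h}$, the comparison of indices in the limit gives
$$1+\sqrt2\,u\ge(1-\varepsilon)(1+2\sqrt2\,u),$$
so $\varepsilon\ge\sqrt2(1-2\varepsilon)u\ge u$. This contradicts $u\ge h^{-1/2}>\varepsilon$.

For the other learner, estimate the CTR of the higher bid on each short phrase as $1-2\varepsilon$, and keep all other estimates exact. Then $\theta=1$.

*MSVV.* We show by induction that it always displays the higher bid. Put
$$w_i=\mu\,i(\ell-i)/\ell^2,\qquad\delta_i=\theta\big(w_i-(1-\varepsilon)w_{i-1}\big).$$
Suppose the claim has held so far and a fraction $\xi$ of the rounds has passed. Then advertiser $i$ has load $\xi(\mu+\delta_i)+o(1)<0.3$. Also
$$|\delta_i-\delta_{i+1}|\le2\mu/\ell^2+\varepsilon\mu/\ell\le3\mu\varepsilon<\varepsilon/2.$$
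As $|(\ln\psi)'|\le1$ on $[0,0.3]$, we get $\psi(f_i)/\psi(f_{i+1})>e^{-\varepsilon/2}>1-\varepsilon$. This continues the induction.

The final loads are therefore $\mu+\delta_i$. For $i\le\ell/4$ we have $\delta_i\ge\theta\mu(\ell-2i+1)/\ell^2\ge\mu/(16\ell)$. ■

**Proof of Lemma 6:** Put
$$q=e^{-\mu}\Big(\frac{\psi(\mu)}{\psi(0)}\Big)^2,\qquad\lambda_0=e^\mu\frac{\psi(0)}{\psi(\mu)}.$$
As $\mu\to0$ we have $\ln(\psi(0)/\psi(\mu))\sim\mu/(e-1)$. Hence
$$\frac{\ln(1/q)}{\ln\lambda_0}\to\frac{1+2/(e-1)}{1+1/(e-1)}=1+\frac1e.$$
Fix $\mu<1/10$ and $\lambda\in(1,\lambda_0)$ with $q\ge\lambda^{-\nu}$.

*Exchanges.* Start all old loads at $\mu+\delta$, and call the run with $\delta=0$ the reference run. An *exchange* between advertisers 1 and 2 is a block of small volume $T$ with bids $b_1=\psi(f_2)$ and $b_2=\psi(f_1)$, computed from their current reference loads.

In the reference run the two ads start tied, so both receive positive shares. For small $\delta$ the outcome is thus determined by
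$$b_1\psi(\bar f_1)=b_2\psi(\bar f_2),\qquad\sum_{i=1,2}\beta_i(\bar f_i-f_i)/b_i=T.$$
By the implicit function theorem it is smooth in $\delta$.

For each advertiser let $z=-\partial_\delta\ln\psi(f)$ at $\delta=0$. Differentiating the two equations shows that the exchange gives both advertisers the same value
$$\bar z=\frac{\sum_i\beta_i\,\psi(f_i)^2\,e^{1-f_i}\,z_i}{\sum_i\beta_i\,\psi(f_i)\psi(\bar f_i)\,e^{1-\bar f_i}}.$$
By the choice of $q$, the weight $\beta\psi(f)^2e^{1-f}$ is initially the same for old and new advertisers. So along any fixed list of exchanges, as $T\to0$, each exchange averages its two values of $z$.

*Transfer.* Exchange old advertiser $i$ with new advertiser $k$ for all pairs $(i,k)$, in lexicographic order. Regard $z$ as mass. Under averaging, a particle of mass at exchange $(i,k)$ proceeds to $(i+1,k)$ or to $(i,k+1)$ with equal probability.

A particle that starts with old advertiser $i$ ends with a new advertiser if it makes $M-i+1$ steps of the first kind before $M$ steps of the second. For any fixed $\zeta>0$, this probability tends to 1 as $M\to\infty$, uniformly over $i\ge\zeta M$, by the law of large numbers. So we can choose $M$, a power of two, such that more than a $\lambda/\lambda_0$ fraction of the mass is transferred. Further exchanges among the new advertisers, along each dimension of a hypercube in turn, equalize their mass.

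*Outcome.* Each old advertiser began with $z=e^{\mu-1}/\psi(\mu)$. At load 0 we have $\partial_\delta f=e\,\psi(0)\,z$. Hence in the limit $T\to0$, every new advertiser has $\partial_\delta f>\lambda$. Fix $T>0$ small enough that this still holds and that the new reference loads are below $\mu$.

Finish with single-ad blocks that raise the new reference loads to $\mu$. These blocks leave $\partial_\delta f$ unchanged. Differentiability supplies $\delta_0$, and monotonicity (Lemma 4) covers higher initial loads. ■

**Proof of Lemma 7:** Scaling all sizes and volumes by a common factor preserves fluid loads. We may therefore apply Lemma 6 repeatedly, with each new generation serving as the next old one. Do so $k$ times, where $k$ is least with $\lambda^k\delta\ge\delta_0$. The sizes and volumes form geometric series, so they total $O(1)$.

Take an advertiser $A$ in the last generation. Its load is $\mu$ under the learner and at least $\mu+\delta_0$ under MSVV. Its size is
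$$\beta=q^k\ge\big(\delta/(\lambda\delta_0)\big)^\nu.$$

Let $\rho=\sqrt\beta/2$. Add a collector of size 1 and fill it to load $1-\rho$. Then add a block of volume $\kappa\rho$ in which the collector bids 1 and $A$ bids
$$b=\frac{\psi(1-\rho)}{\psi(\mu+\delta_0/2)}\le2\rho\le1.$$
Here $\kappa\in(0,\delta_0)$ is a constant with $1-\kappa>\psi(\mu+\delta_0)/\psi(\mu+\delta_0/2)$.

Under the learner, the load of $A$ rises by at most $2\kappa\rho^2/\beta<\delta_0/2$. So $A$ keeps the higher priority and receives the whole block.

Under MSVV, concavity of $\psi$ keeps the collector's priority at or above $(1-\kappa)\psi(1-\rho)$, which exceeds $b\,\psi(\mu+\delta_0)$. So the collector receives the whole block. Its extra payment is $(\kappa\rho+o(1))B=\Omega(\delta^{\nu/2}B)$. ■
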